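# Fixed scalar shifts solve H₊-matrix linear complementarity problems in polylogarithmically many steps

Claude

*Autonomous unpublished manuscript*

**Abstract**

The modified modulus methods solve the linear complementarity problem by repeated solves with one fixed matrix $\alpha I+A$. For symmetric positive definite $A$, their worst-case number of solves grows like the square root of the condition number. We show that much faster methods with fixed matrices exist when $A$ is an $H_+$-matrix. Let $\langle A\rangle$ be the comparison matrix, and let $\kappa$ be the product of known bounds for $\max_i a_{ii}$ and $\|\langle A\rangle^{-1}\|_\infty$. For every $s\ge0$ we give $s$ shifts $\sigma_i$, independent of the vector $q$, with the following property. In exact arithmetic, relative accuracy $\varepsilon$ is reached by $O(\kappa^{1/(2s+1)}\log^8(\kappa/\varepsilon))$ products with $A$ or $\langle A\rangle$ and solves with $\sigma_iI+A$ or $\sigma_iI+\langle A\rangle$. Thus $O(\log\kappa)$ factorizations, computed once, give a polylogarithmic number of steps, without any symmetry. For symmetric $A$ the exponent can be halved. In particular, for a symmetric $M$-matrix, one factorization gives the sixth root of the spectral condition number, up to logarithmic factors. The main tool is a method that solves a system with $\Omega+A$, for an arbitrary diagonal $\Omega\ge0$, by scalar shifts alone.

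**Keywords:** Linear complementarity problem; modulus method; $H_+$-matrix; shifted linear system; convergence rate

**AMS classification:** 90C33, 65F10, 65F08, 65Y20

## 1 Introduction

Discretized obstacle problems, contact problems and American option models all lead to the linear complementarity problem (LCP) [1, 2]. Given $A\in\mathbb R^{n\times n}$ and $q\in\mathbb R^n$, it asks for $z\in\mathbb R^n$ with

$$Az+q\ge0,\qquad z\ge0,\qquad z^T(Az+q)=0.\tag{1.1}$$

Modulus-based methods rewrite (1.1) as an equation and iterate on it. Bai [3] used a change of variables and a splitting $A=M-N$, extending the modulus method [2] and the modified modulus method of Dong and Jiang [4]. Wu and Li [5] avoided the change of variables and proposed

$$(\Omega+M)z^{(k+1)}=Nz^{(k)}+|(A-\Omega)z^{(k)}+q|-q,\tag{1.2}$$

where $\Omega$ is a positive diagonal matrix. They proved convergence for $H$-splittings of $H_+$-matrices when $\Omega\ge\operatorname{diag}(A)$. The choice $M=A$, $\Omega=\alpha I$ gives their new modified modulus (NMMOD) method,

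$$(\alpha I+A)z^{(k+1)}=|(A-\alpha I)z^{(k)}+q|-q.\tag{1.3}$$

The attraction of (1.3) is that its coefficient matrix never changes. It can be factorized once for all iterations and all $q$, and a scalar shift preserves structure such as diagonalizability by the fast Fourier transform (FFT).

The price is a slow rate. Near a positive solution, the error matrix of (1.3) is $(\alpha I+A)^{-1}(\alpha I-A)$. If $A$ is symmetric positive definite with condition number $c$, its spectral radius is at least $(\sqrt c-1)/(\sqrt c+1)$ for every $\alpha$. This square root is also the best rate in the analyses of [4, 6]. Nonstationary extrapolated versions are studied in [7].

Other algorithms give up the fixed matrix. For symmetric $M$-matrices, Vladu [8] solves (1.1) by $\tilde O(n^{1/3})$ interior point steps, each with a new diagonal shift. Liu, Sidford and Tu [9] give near-optimal parallel algorithms for the related scaling problem. For graph Laplacians, Chen, Peng and Wang [10] obtain nearly linear randomized time. Their algorithm, like the fast $M$-matrix linear solvers in [11], works on the individual entries of the matrix.

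In this paper we ask how fast (1.1) can be solved if, as in (1.3), only fixed scalar shifts may be inverted. Theorem 4.2 gives the step counts in Table 1, up to logarithmic factors. A step is a product with $A$ or $\langle A\rangle$, or a solve with a fixed scalar shift of one of them. For $M$-matrices these two matrices coincide. The number $\kappa$ bounds $\max_i a_{ii}\,\|\langle A\rangle^{-1}\|_\infty$, and $\kappa_2$ bounds $\max_i a_{ii}/\lambda_{\min}(\langle A\rangle)$. The bounds on the individual factors are assumed known.

| Number of fixed shifts | $H_+$-matrix | Symmetric $H_+$-matrix |
|---|---|---|
| $1$ | $\kappa^{1/3}$ | $\kappa_2^{1/6}$ |
| $s$ | $\kappa^{1/(2s+1)}$ | $\kappa_2^{1/(4s+2)}$ |
| logarithmic in $\kappa$ or $\kappa_2$ | $1$ | $1$ |

Table 1: Number of steps, up to logarithmic factors.

We know of no earlier bound below the square root for these matrix classes that uses only scalar shifts.

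The main new ingredient is Theorem 4.1, which solves a system with $\Omega+A$ for any diagonal $\Omega\ge0$. For each shift $\alpha$ in a geometric sequence, we replace $\Omega$ by a smaller diagonal matrix $V$. This matrix is weak enough for $\alpha I+A$ to precondition $\alpha I+V+A$. It differs from $\Omega$ only where the solution is already strongly damped. One sweep through the shifts then halves the residual.

Several of the ideas have precedents. Geometric shift sequences come from the alternating direction method [12]. Solving on an irregular set with a solver for a regular one is the aim of capacitance matrix methods [13]. Shifted circulant inverses were combined with diagonal weights by Ng and Pan [14]. Our weakness condition is a discrete Kato condition [15], and the vectors that determine $V$ resemble the landscape function of [16]. To pass from (1.1) to systems with $\Omega+A$, we follow the exponential penalty path [17] by Newton's method and measure errors in the maximum norm, in the spirit of [18]. We prove this reduction for completeness and claim no novelty for it.

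Section 2 collects notation and two lemmas. Section 3 describes the method, and Section 4 analyzes it. Section 5 treats two structured examples, and Section 6 concludes.

## 2 Preliminaries

Inequalities and absolute values are entrywise, $\mathbf 1=(1,\dots,1)^T$, and $\|\cdot\|$ is the maximum norm or its induced matrix norm. All constants in $O(\cdot)$ are absolute unless stated otherwise.

An $M$-matrix is a nonsingular matrix with nonpositive off-diagonal entries and a nonnegative inverse. The comparison matrix $\langle A\rangle$ has diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ik}|$. A real matrix $A$ is an $H_+$-matrix if its diagonal is positive and $\langle A\rangle$ is an $M$-matrix. In that case (1.1) has a unique solution $z^*$ [1, 19]. Throughout, we write

$$B=\langle A\rangle .$$

**Lemma 2.1** [19] *Let $C$ be an $M$-matrix, and let $G\in\mathbb C^{n\times n}$ satisfy $\langle G\rangle\ge C$. Then $G$ is nonsingular and $|G^{-1}|\le C^{-1}$.*

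**Proof.** If $Gy=b$, then $C|y|\le\langle G\rangle|y|\le|b|$, so $|y|\le C^{-1}|b|$. □

We call an $H_+$-matrix *normalized with constant $d$* if

$$B\mathbf 1\ge\mathbf 1,\qquad a_{ii}\le d\quad(i=1,\dots,n).\tag{2.1}$$

Then $d\ge1$ and $\|A\|\le2d$. The matrix $B$ is normalized too, so every result on normalized matrices also applies to $B$. The proof of Theorem 4.2 shows how to normalize a general $H_+$-matrix.

**Lemma 2.2** *Let $A$ be normalized, let $\Omega=\operatorname{diag}(\omega_i)\ge0$, and let $(\Omega+A)y=b$. If $|y_i|=\|y\|>0$, then*

$$(1+\omega_i)\|y\|\le \operatorname{sign}(y_i)\,b_i .$$

*In particular, $\|(\alpha I+\Omega+A)^{-1}\|\le1/(1+\alpha)$ for $\alpha\ge0$.*

**Proof.** We have $\operatorname{sign}(y_i)b_i\ge(\omega_i+a_{ii}-\sum_{k\ne i}|a_{ik}|)\|y\|$. Now use (2.1). □

A *$\delta$-solution* of $Gv=b$ is a vector $v$ with $\|v-G^{-1}b\|\le\delta\|b\|$.

Given fixed shifts $\sigma_1,\dots,\sigma_s$, a *basic step* is one of the following:

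- a product of $A$ or $B$ with a vector;
- a solve with one of the matrices $\sigma_iI+A$ or $\sigma_iI+B$.

The methods below access $A$ only through basic steps. They use $O(n)$ further operations (arithmetic, comparisons and elementary functions) per basic step. All operations are exact.

## 3 The multi-shift method

In this section $A$ is normalized with constant $d$. We begin with diagonal terms that are weak relative to a scalar shift.

**Method 3.1** *Let $\alpha\ge0$ and $K\ge1$, and let $V\ge0$ be a diagonal matrix with*

$$\|(\alpha I+B)^{-1}V\|\le K.\tag{3.1}$$

*To solve $(\alpha I+V+A)v=b$, set $v^{(0)}=0$ and, for $k=0,1,2,\dots$, compute*

$$(\alpha I+A)y^{(k)}=b-Vv^{(k)},\qquad v^{(k+1)}=\frac{Kv^{(k)}+y^{(k)}}{K+1}.\tag{3.2}$$

Condition (3.1) restricts $V$ only on average. Single entries of $V$ may be far larger than $K(1+\alpha)$.

The shift $\alpha$ in (3.2) need not be one of the fixed shifts. For an integer $s\ge0$, we take

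$$r=d^{1/(2s+1)},\qquad \sigma_i=r^{2i-1}\quad(i=1,\dots,s).\tag{3.3}$$

Put $\alpha'=\max\{\alpha,1\}$. If $\alpha'<d/r$, choose $i$ with $\sigma_i/r\le\alpha'\le r\sigma_i$. A system $(\alpha I+A)y=b$ is then solved, starting from $y=0$, as follows.

(a) When $\alpha'\ge d/r$, iterate $y\leftarrow y+(b-(\alpha I+A)y)/(\alpha+d)$.

(b) When $\alpha'<d/r$ and $\alpha\le\sigma_i$, iterate $y\leftarrow(\sigma_iI+A)^{-1}(b+(\sigma_i-\alpha)y)$.

(c) When $\alpha'<d/r$ and $\alpha>\sigma_i$, use Method 3.1 with shift $\sigma_i$, $V=(\alpha-\sigma_i)I$ and $K=r$.

The next method handles an arbitrary nonnegative diagonal term.

**Method 3.2** *Let $\Omega\ge0$ be diagonal, let $\Gamma\ge\max\{d,\|\Omega\|\}$, and let $0<\delta\le1/2$. Set*

$$J=\lceil\log_2\Gamma\rceil+3,\qquad \alpha_j=2^{J-j-3}\quad(j=0,\dots,J),$$

$$\theta=\frac1{16J},\qquad K=1+48J^2,\qquad \delta_1=\frac1{2000(J+1)\alpha_0\Gamma^2}.$$

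*To solve $(\Omega+A)u=b$, perform the following two stages. For each system in (3.4) and (3.5), compute a $\delta_1$-solution by Method 3.1.*

1. *For each $j=0,\dots,J$, start from $V=2^{-j}\Omega$ and repeat the following $j$ times. Solve*

$$(\alpha_jI+V+B)\eta=\alpha_j\mathbf 1,\tag{3.4}$$

   *and double $V_{ii}$ for every $i$ whose computed value $\eta_i$ exceeds $2\theta/3$. Call the final matrix $V_j$.*

2. *Start from $u=0$ and perform $\lceil\log_2(1/\delta)\rceil$ sweeps. In one sweep, set $f_0=b-(\Omega+A)u$, compute*

$$(\alpha_jI+V_j+A)v_j=f_j,\qquad f_{j+1}=\alpha_jv_j\qquad(j=0,\dots,J),\tag{3.5}$$

   *and replace $u$ by $u+v_0+\dots+v_J$.*

Note that $\alpha_0\ge\Gamma$, $\alpha_J=1/8$ and $V_0=\Omega$.

The first stage has a probabilistic meaning. Regard $-B$ as the generator of a Markov chain, and $V$ as an additional killing rate. Then $\eta_i$ is the probability that the chain started at $i$ survives for an exponential time of rate $\alpha_j$. We stop raising the killing rate at $i$ once this probability is small.

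The outer iteration is Newton's method for the equation $Az+q=\frac t{16}\exp(-z/t)$, with $t$ decreasing to zero.

**Method 3.3** *Let $\|q\|\le1/16$ and $0<\tau<1$. Set $\ell=\ln(7d/\tau)$, $z^{(0)}=0$ and $t_0=1$. While $t_k>\tau$, put*

$$\Omega_k=\tfrac1{16}\operatorname{diag}\big(\exp(-z_i^{(k)}/t_k)\big).$$

*Use Method 3.2 with $\Gamma=d/\tau$ and $\delta=\tau^2/(16d)$ to compute an approximate solution $z^{(k+1)}$ of*

$$(\Omega_k+A)z=\Omega_k(z^{(k)}+t_k\mathbf 1)-q,\tag{3.6}$$

*and set $t_{k+1}=(1-1/(10\ell))\,t_k$.*

Although $\Omega_k$ changes at every iteration, only the fixed matrices $\sigma_iI+A$ and $\sigma_iI+B$ are ever inverted.

## 4 Convergence analysis

Until Theorem 4.2, $A$ is normalized with constant $d$. We first analyze Method 3.1, allowing inexact inner solves.

**Lemma 4.1** *Assume (3.1), let $0<\delta\le1/2$, and put $S=12(K+1)^3$. Suppose that every $y^{(k)}$ in (3.2) is a $\delta_0$-solution, where*

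$$\delta_0\le\frac{\delta}{4S^2(1+\|V\|)}.$$

*Then Method 3.1 gives a $\delta$-solution after $O(K\log(K/\delta))$ iterations.*

**Proof.** Put $M=\alpha I+A$, $\bar M=\alpha I+B$ and $Q=M^{-1}V/K$. We bound the powers of $I-Q$ by a resolvent estimate.

By (3.1), the matrix $C=\bar M-V/(2K)$ has the nonnegative inverse

$$C^{-1}=\sum_{k\ge0}\big(\bar M^{-1}V/(2K)\big)^k\bar M^{-1}.$$

Hence $C$ is an $M$-matrix and $\|C^{-1}V\|\le2K$. If $\operatorname{Re}\zeta\ge-1/(2K)$, then $\langle M+\zeta V\rangle\ge C$, and Lemma 2.1 gives

$$\|(M+\zeta V)^{-1}V\|\le2K.$$

For complex $\xi$ with $|\xi|<1$, the number $\zeta=\xi/((1-\xi)K)$ has real part greater than $-1/(2K)$. Moreover,

$$I-\xi(I-Q)=(1-\xi)M^{-1}(M+\zeta V).$$

Therefore

$$\|(I-\xi(I-Q))^{-1}\|=\frac{\|I-\zeta(M+\zeta V)^{-1}V\|}{|1-\xi|}\le\frac2{(1-|\xi|)^2}.$$

Cauchy's estimate on the circle $|\xi|=k/(k+1)$ yields $\|(I-Q)^k\|\le6(k+1)^2$ for $k\ge1$. The error matrix of (3.2) is $E=\frac K{K+1}(I-Q)$, so

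$$\|E^k\|\le6(k+1)^2\Big(\frac K{K+1}\Big)^k,\qquad\sum_{k\ge0}\|E^k\|\le S.\tag{4.1}$$

Let $v^*$ be the exact solution. By Lemma 2.2, $\|v^*\|\le\|b\|$. We claim that

$$\|v^{(k)}-v^*\|\le(\|E^k\|+\delta/2)\|b\|.$$

This holds for $k=0$. If it holds up to index $k$, the iterates so far have norm at most $(S+2)\|b\|$. Each inner solve so far then has error at most $2S\delta_0(1+\|V\|)\|b\|$. By (4.1), these errors contribute at most

$$2S^2\delta_0(1+\|V\|)\|b\|\le\delta\|b\|/2$$

to $v^{(k+1)}-v^*$. This proves the claim. Finally, $\|E^k\|\le\delta/2$ after $O(K\log(K/\delta))$ iterations. □

**Lemma 4.2** *For every $\alpha\ge0$ and $0<\delta\le1/2$, the rules (a)–(c) give a $\delta$-solution of $(\alpha I+A)y=b$ in $O(r\log(r/\delta))$ basic steps.*

**Proof.** The initial error is at most $\|b\|$. In case (a), the error matrix has norm at most

$$\frac{d-1}{\alpha+d}=1-\frac{\alpha+1}{\alpha+d}\le1-\frac1{r+1}.$$

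In case (b), Lemma 2.2 bounds its norm by

$$\frac{\sigma_i-\alpha}{\sigma_i+1}=1-\frac{\alpha+1}{\sigma_i+1}\le1-\frac1{r+1}.$$

In case (c), $\|(\sigma_iI+B)^{-1}V\|\le(\alpha-\sigma_i)/(\sigma_i+1)\le r$, so Lemma 4.1 applies with exact inner solves. □

The next two lemmas are the core of the argument. The first shows that $V_j$ is weak and differs from $\Omega$ only where it matters little.

**Lemma 4.3** *Every matrix $V$ formed at level $j$ in the first stage of Method 3.2 satisfies $0\le V\le\Omega$ and $\|(\alpha_jI+B)^{-1}V\|\le K$. Moreover, the vector $\eta_j=\alpha_j(\alpha_jI+V_j+B)^{-1}\mathbf 1$ satisfies*

$$(\Omega-V_j)\eta_j\le\theta\,\Omega\mathbf 1.\tag{4.2}$$

**Proof.** Write $\alpha=\alpha_j$ and $G=(\alpha I+B)^{-1}\ge0$. Let $V^{(k)}$ be the matrix after $k$ repetitions, and let $\eta^{(k)}\ge0$ be the exact solution of (3.4) with $V=V^{(k)}$. Each entry is doubled at most $j$ times, so $V^{(k)}\le\Omega$.

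We prove by induction that

$$GV^{(k)}\mathbf 1\le(1+3k/\theta)\mathbf 1\qquad(0\le k\le j).\tag{4.3}$$

Since $1+3J/\theta=K$, this gives the required norm bound. For $k=0$, (4.3) follows from $\|2^{-j}\Omega\|\le\alpha$ and $\|G\|\le1/\alpha$.

Assume (4.3) for some $k<j$. Then Method 3.1 is applicable, and the computed vector differs from $\eta^{(k)}$ by at most $\delta_1\alpha\le\theta/3$. Hence

$$\eta_i^{(k)}>\theta/3\ \text{ if entry } i \text{ is doubled},\qquad \eta^{(k)}_i\le\theta\ \text{ otherwise}.\tag{4.4}$$

It follows that $(V^{(k+1)}-V^{(k)})\mathbf 1\le(3/\theta)V^{(k)}\eta^{(k)}$. Multiplying (3.4) by $G$ gives

$$GV^{(k)}\eta^{(k)}=\alpha G\mathbf 1-\eta^{(k)}\le\mathbf 1 .$$

This proves (4.3) for $k+1$.

Finally, suppose that $(V_j)_{ii}<\Omega_{ii}$. Then entry $i$ was left unchanged in some repetition $k$. Since $V_j\ge V^{(k)}$, Lemma 2.1 and (4.4) give $(\eta_j)_i\le\eta^{(k)}_i\le\theta$. This proves (4.2). □

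We measure residuals in a norm adapted to $\Omega$. Put

$$P=\Omega+B,\qquad \|f\|_*=\big\|P^{-1}|f|\big\|.$$

Since $P^{-1}\ge0$, this is a norm. From $\|P^{-1}\|\le1$, $\|P\|\le3\Gamma$ and Lemma 2.1, we obtain

$$\|(\Omega+A)^{-1}f\|\le\|f\|_*\le\|f\|\le3\Gamma\|f\|_*.\tag{4.5}$$

**Lemma 4.4** *One sweep of Method 3.2 replaces the residual $f=b-(\Omega+A)u$ by a residual $f'$ with $\|f'\|_*\le\frac12\|f\|_*$.*

**Proof.** First suppose that the systems in (3.5) are solved exactly. Then $(V_j+A)v_j=f_j-f_{j+1}$. Summing over $j$ and using $V_0=\Omega$, we get

$$(\Omega+A)\sum_{j=0}^Jv_j=f-f_{J+1}+\sum_{j=1}^J(\Omega-V_j)v_j.\tag{4.6}$$

Therefore

$$f'=f_{J+1}-\sum_{j=1}^J(\Omega-V_j)v_j.\tag{4.7}$$

Let $\bar v_j$ and $\bar f_j$ be the vectors produced by (3.5) when $A$ is replaced by $B$ and $f$ by $|f|$. By Lemma 2.1 and induction, $|v_j|\le\bar v_j$ and $|f_j|\le\bar f_j$. Put $m=\max_j\|\bar v_j\|$.

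For $j\ge1$ we have $\bar f_j\le\alpha_{j-1}m\mathbf 1=2m\alpha_j\mathbf 1$, and hence $\bar v_j\le2m\eta_j$. Also $P\mathbf 1\ge\Omega\mathbf 1$, so $P^{-1}\Omega\mathbf 1\le\mathbf 1$. Together with (4.2), these facts give

$$P^{-1}\sum_{j=1}^J(\Omega-V_j)\bar v_j\le2mJ\theta\,P^{-1}\Omega\mathbf 1\le\frac m8\mathbf 1.\tag{4.8}$$

Now apply $P^{-1}$ to the identity (4.6) for the barred vectors. Since $\bar f_{J+1}\ge0$, we obtain

$$\sum_{j=0}^J\bar v_j\le P^{-1}|f|+\frac m8\mathbf 1.$$

All the vectors $\bar v_j$ are nonnegative. Thus $m\le\|f\|_*+m/8$, that is, $m\le\frac87\|f\|_*$. Moreover, $\|f_{J+1}\|_*\le\alpha_Jm=m/8$. By (4.7) and (4.8),

$$\|f'\|_*\le\frac m8+\frac m8\le\frac27\|f\|_*.\tag{4.9}$$

It remains to account for inexact solves. Denote the computed vectors by $\tilde v_j$ and $\tilde f_j$. By Lemma 2.2, $\|\alpha_j(\alpha_jI+V_j+A)^{-1}\|\le1$. Hence $\|f_j\|\le\|f\|$ and

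$$\|\tilde f_{j+1}-f_{j+1}\|\le\|\tilde f_j-f_j\|+\alpha_0\delta_1\|\tilde f_j\|.$$

Since $(J+1)\alpha_0\delta_1\le1$, it follows that

$$\|\tilde f_j-f_j\|\le\big((1+\alpha_0\delta_1)^j-1\big)\|f\|\le2(J+1)\alpha_0\delta_1\|f\|.$$

Using $\tilde v_j-v_j=(\tilde f_{j+1}-f_{j+1})/\alpha_j$ and $\sum_j1/\alpha_j\le16$, we see that the correction to $u$ changes by at most $32(J+1)\alpha_0\delta_1\|f\|$. By (4.5) and $\|\Omega+A\|\le3\Gamma$, the new residual changes in the norm $\|\cdot\|_*$ by at most

$$288(J+1)\alpha_0\Gamma^2\delta_1\|f\|_*\le\tfrac16\|f\|_*.$$

Adding this to (4.9) completes the proof, since $\frac27+\frac16<\frac12$. □

**Theorem 4.1** *Let $A$ be normalized with constant $d$, and let $\Omega\ge0$ be any diagonal matrix. Then Method 3.2 returns a $\delta$-solution of $(\Omega+A)u=b$. It requires*

$$O\big(J^4(J+\log(1/\delta))\big)$$

*solves with scalar shifts of $A$ and $B$, each to accuracy $2^{-O(J)}$. With the fixed shifts (3.3), the total number of basic steps is $O\big(rJ^5(J+\log(1/\delta))\big)$.*

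**Proof.** By Lemma 4.4 and (4.5), the error after $k$ sweeps is at most $2^{-k}\|b\|$.

The first stage calls Method 3.1 $O(J^2)$ times, and the second calls it $O(J\log(1/\delta))$ times. Lemma 4.3 shows that every call satisfies (3.1) with $K=O(J^2)$ and $\|V\|\le\Gamma$. We also have $\log(1/\delta_1)=O(J)$. By Lemma 4.1, each call needs $O(J^3)$ scalar-shift solves to accuracy $2^{-O(J)}$. Since $r\le\Gamma$, Lemma 4.2 performs each of these in $O(rJ)$ basic steps. □

We now return to the LCP.

**Lemma 4.5** *Method 3.3 stops after $O(\ell^2)$ iterations and returns $z$ with $\|z-z^*\|\le\tau(\ell+2)$. Throughout, $\|\Omega_k\|\le d/\tau$.*

**Proof.** For $0<t\le1$, consider the equation

$$Az+q=\tfrac t{16}\exp(-z/t),\tag{4.10}$$

with the exponential taken entrywise. The difference of its two sides has Jacobian $\Omega+A$, where $\omega_i=\frac1{16}\exp(-z_i/t)$. The inverse Jacobian has norm at most $1$. Hadamard's global inverse theorem [20] therefore gives a unique solution $z(t)$. It is continuously differentiable in $t$ by the implicit function theorem.

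Apply Lemma 2.2 to $A$ at a component of $z(t)$ of largest modulus. If that component is positive, then $\|z(t)\|\le\frac1{16}+\frac t{16}$. If it is negative, then $\|z(t)\|\le\frac1{16}$. Hence $\|z(t)\|\le1/8$. With $y=z(t)/t$, equation (4.10) now gives

$$t\omega_i\le\frac d4+\frac1{16}\le\frac d3,\qquad y_i\ge-\ln(6d/t).\tag{4.11}$$

Differentiating (4.10), we find $(\Omega+A)\dot z=\Omega(\mathbf 1+y)$. If $y_i\ge-1$, then $0\le\omega_i(1+y_i)\le1/16$. Otherwise, $|1+y_i|\le\ln(6d/t)$. Lemma 2.2 yields

$$\|\dot z(t)\|\le\ln(6d/t).\tag{4.12}$$

Thus $z(t)$ has a limit $z(0)$ as $t\to0$. By (4.11), $z(0)\ge0$. By (4.10), $Az(0)+q\ge0$, with equality in every component where $z_i(0)>0$. So $z(0)=z^*$, and

$$\|z(t)-z^*\|\le t\big(1+\ln(6d/t)\big).\tag{4.13}$$

Next we prove by induction that

$$\|z^{(k)}-z(t_k)\|\le t_k/4.\tag{4.14}$$

This holds for $k=0$. Assume it for some $k$ with $t=t_k>\tau$, and put $h=(z^{(k)}-z(t))/t$. By (4.11),

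$$\|\Omega_k\|\le\exp(1/4)\,\frac d{3t}\le\frac d{2\tau}.$$

The right-hand side of (3.6) therefore has norm at most $d/\tau$. If $\hat z$ is the exact solution of (3.6), then $\|z^{(k+1)}-\hat z\|\le\tau/16\le t/16$.

Subtracting (4.10) from (3.6) gives

$$(\Omega_k+A)(\hat z-z(t))=t\,\Omega_k\big(\mathbf 1+h-\exp(h)\big).$$

Here $|1+h_i-\exp(h_i)|\le h_i^2\le1/16$, so Lemma 2.2 gives $\|\hat z-z(t)\|\le t/16$. Also $t_{k+1}\ge0.9t>0.9\tau$, and (4.12) gives

$$\|z(t_{k+1})-z(t)\|\le\ell\,(t-t_{k+1})=t/10.$$

Altogether,

$$\|z^{(k+1)}-z(t_{k+1})\|\le\frac t8+\frac t{10}\le\frac{t_{k+1}}4,$$

which proves (4.14).

The method stops after at most $\lceil10\ell\ln(1/\tau)\rceil$ iterations, with $0.9\tau<t_k\le\tau$. The error bound follows from (4.13) and (4.14). □

**Theorem 4.2** *Let $A$ be an $H_+$-matrix, let $a\ge\max_ia_{ii}$ be known, and let $s\ge0$ be an integer.*

*(i) Suppose that $\nu\ge\|B^{-1}\|$ is known, and put $\kappa=a\nu$. There are $s$ positive shifts, depending only on $a$, $\nu$ and $s$, with the following property. For every $q\in\mathbb R^n$ and $0<\varepsilon\le1/2$, a vector $z$ with $\|z-z^*\|\le\varepsilon\|z^*\|$ can be computed deterministically in*

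$$O\big(\kappa^{1/(2s+1)}\log^8(\kappa/\varepsilon)\big)$$

*basic steps.*

*(ii) Suppose that $A$ is symmetric and that a number $\lambda$ with $0<\lambda\le\lambda_{\min}(B)$ is known. Put $\kappa_2=a/\lambda$. Then $s$ positive shifts, depending only on $a$, $\lambda$ and $s$, give the same accuracy in*

$$O\big(\kappa_2^{1/(4s+2)}\log^8(n\kappa_2/\varepsilon)\big)$$

*basic steps.*

**Proof.** (i) We first normalize the matrix. Put $d=3\kappa$. The vector $x^*=B^{-1}\mathbf 1$ satisfies $1/a\le x_i^*\le\nu$. With $X_*=\operatorname{diag}(x^*)$, the matrix $3\nu X_*^{-1}BX_*$ is normalized with constant $d$.

The rules (a)–(c) commute with diagonal similarity transformations. They can therefore be run on $3\nu Bx=3\nu\mathbf 1$ without knowing $X_*$. Lemma 4.2 with $\delta=1/(12\kappa^2)$ gives a vector $x$ with

$$|x-x^*|\le3\kappa\delta\,x^*=x^*/(4\kappa).$$

Since $|B|x^*\le2ax^*\le2\kappa\mathbf 1$, we have $\frac12\mathbf 1\le Bx\le\frac32\mathbf 1$. Hence

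$$\frac1{2a}\le x_i\le\frac{3\nu}2,\qquad3\nu Bx\ge x.$$

Let $X=\operatorname{diag}(x)$, which has condition number at most $d$. Replace $A$, $q$ and $z$ by $3\nu X^{-1}AX$, $3\nu X^{-1}q$ and $X^{-1}z$. This gives an equivalent LCP whose matrix is normalized with constant $d$. A solve with the shift $\sigma_i$ from (3.3) amounts to a solve with the shift $\sigma_i/(3\nu)$ of the original matrix.

Next we scale the new vector $q$. Put $\gamma=\|\min\{q,0\}\|$. If $\gamma=0$, then $z^*=0$ and we are done. Otherwise, Lemma 2.2 at the largest component of $z^*$, together with $Az^*\ge-q$, gives

$$\gamma/(2d)\le\|z^*\|\le\gamma .$$

Consequently, replacing each $q_i$ by $\min\{q_i,2d\gamma\}$ does not change $z^*$. After dividing $q$ and $z^*$ by $32d\gamma$, we have $\|q\|\le1/16$ and $\|z^*\|\ge1/(64d^2)$.

Run Method 3.3 with $\tau=(\varepsilon/384)^2d^{-7}$. By Lemma 4.5 and the inequality $\ell+2\le2\sqrt{7d/\tau}$, its error is at most

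$$6\sqrt{d\tau}=\frac{\varepsilon}{64d^3}\le\frac\varepsilon d\,\|z^*\|.$$

In the original variables, the relative error is therefore at most $\varepsilon$.

Let $L=\log(\kappa/\varepsilon)$. There are $O(L^2)$ outer iterations. In each of them, $J$ and $\log(1/\delta)$ are $O(L)$. Theorem 4.1 gives $O(L^7)$ scalar-shift solves in total, and $O(rL^8)$ basic steps. Since $r\le3\kappa^{1/(2s+1)}$, this proves (i).

(ii) Take $\nu=\sqrt n/\lambda\ge\|B^{-1}\|$ and $L=\log(n\kappa_2/\varepsilon)$. We use the same algorithm and change only the way in which the scalar-shift systems, including the one for $x$, are solved. Each is equivalent to a system with $\alpha I+A$ or $\alpha I+B$ in the original variables, for some $\alpha\ge0$.

Let $D=\operatorname{diag}(A)$. Both $A$ and $2D-A$ have comparison matrix $B$. Their quadratic forms at $y$ are thus at least $|y|^TB|y|\ge\lambda y^Ty$. So the eigenvalues of $A$ lie in $[\lambda,2a]$, and the same holds for $B$. Now put

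$$r=\kappa_2^{1/(2s+1)},\qquad\sigma_i=\lambda r^{2i-1},\qquad\alpha'=\max\{\alpha,\lambda\}.$$

If $\alpha'\ge a/r$, then $\alpha I+A$ has condition number at most $1+2r$. Otherwise, choose $i$ with $\sigma_i/r\le\alpha'\le r\sigma_i$. The eigenvalues of $(\sigma_iI+A)^{-1}(\alpha I+A)$ lie between $1$ and

$$\frac{\alpha+\lambda}{\sigma_i+\lambda}\in\Big[\frac1{r+1},\,r\Big].$$

The same statements hold for $B$.

We apply the conjugate gradient method, preconditioned by the shift $\sigma_i$ in the second case. It reduces the energy norm of the error by a factor $\delta'$ in $O(\sqrt r\log(1/\delta'))$ basic steps [21]. Passing from that norm to the scaled maximum norm costs a factor polynomial in $n\kappa_2$. Thus each of the $O(L^7)$ scalar-shift solves takes $O(\sqrt r\,L)$ basic steps, which proves (ii). □

The extreme choices of $s$ give the following result.

**Corollary 4.1** *Under the respective assumptions of Theorem 4.2:*

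*(i) For every $H_+$-matrix, $\lceil\log_2\kappa\rceil$ fixed shifts of $A$ and $B$ suffice to solve (1.1) to relative accuracy $\varepsilon$ in $O(\log^8(\kappa/\varepsilon))$ basic steps. This number does not depend on $n$.*

*(ii) For an $M$-matrix, a single matrix $\sigma I+A$ suffices to do so in $O(\kappa^{1/3}\log^8(\kappa/\varepsilon))$ basic steps. If the $M$-matrix is symmetric, a single such matrix suffices with $O(\kappa_2^{1/6}\log^8(n\kappa_2/\varepsilon))$ basic steps.*

## 5 Examples

The following examples are consequences of Theorem 4.2. We report no numerical experiments.

**Example 5.1** Let $A$ be the five-point Laplacian on an $m\times m$ grid. This is the symmetric test matrix of [3, 5] without its added multiple of the identity. We may take $a=4$ and $\lambda=8\sin^2(\pi/(2m+2))$, so $\kappa_2$ has order $m^2$.

For every fixed $\alpha$, the iteration (1.3) needs at least of order $m$ solves per digit in the worst case. With one factorization of the same form, Corollary 4.1 gives $O(m^{1/3}\log^8(m/\varepsilon))$ solves and products. With $O(\log m)$ shifts, the count falls to $O(\log^8(m/\varepsilon))$. Both bounds hold for every $q$, whatever the shape of the contact set.

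**Example 5.2** Translation-invariant nonlocal operators, such as those in option models with jumps, give dense multilevel Toeplitz matrices. Fix a dimension $p$. Let $F$ be any subset of a box in $\mathbb Z^p$ with $N\ge2$ points, and let

$$A=(c_{i-k})_{i,k\in F},\qquad c_0-\sum_{k\ne0}|c_k|\ge\mu>0 .$$

Here the coefficients $c_k$ are given for all differences of points of the box, and $\mu$ is known. No symmetry or sign condition is imposed on the off-diagonal coefficients.

**Corollary 5.1** *For the matrix in Example 5.2, put $\kappa=c_0/\mu$. For every $q$ and $0<\varepsilon\le1/2$, the LCP (1.1) can be solved deterministically to relative accuracy $\varepsilon$ in*

$$O\big(N\log N\,\log^8(\kappa/\varepsilon)\big)$$

*operations, where the constant depends only on $p$.*

**Proof.** Pad the coefficients with zeros to embed $A$ as a principal submatrix of a $p$-level circulant matrix $C$ of order $O(N)$. The matrix $\langle C\rangle$ is circulant with row sums at least $\mu$. So $C$ is an $H_+$-matrix and $\|\langle C\rangle^{-1}\|\le1/\mu$.

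Extend $q$ by the value $\kappa\|q\|$ outside $F$, and extend $z^*$ by zero. Since $\|z^*\|\le\|q\|/\mu$, we have $|(Cz^*)_i|\le\kappa\|q\|$ outside $F$. The extended vector therefore solves the LCP for $C$.

Apply Corollary 4.1(i) to $C$. Each basic step costs $O(N\log N)$ operations by the FFT. □

The matrix $A$ may have $N^2$ nonzero entries, and the set $F$ needs no regularity.

## 6 Conclusion

For $H_+$-matrices, fixed coefficient matrices do not force a square-root dependence on the condition number. Given the bounds in Theorem 4.2, one fixed shift of $A$ and $\langle A\rangle$ already lowers the exponent to $1/3$, or to $1/6$ under symmetry. Logarithmically many fixed shifts leave only a polylogarithmic number of steps. The gain comes from the diagonal matrices $V_j$, which adapt an arbitrary diagonal term to each scalar shift.

The bounds are asymptotic and assume exact arithmetic. We have not optimized the constants or the power of the logarithm, and we make no claim about speed on problems of moderate size. It remains open whether the exponents in Table 1 are optimal, and whether the solves with $\langle A\rangle$ can be avoided when $A$ has positive off-diagonal entries.
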